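# Index-Based Attack Allocation on Remote State Estimation: Uniform Guarantee and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker jams $N$ of the $M$ channels that connect independent unstable linear systems to a fusion center. Ren, Wu, Dey and Shi proposed a Whittle index policy for maximizing the estimation error, and derived its asymptotic optimality from Whittle's conjecture. We study how far this claim can be taken when every packet arrival rate under attack is at least $\delta$. The relative loss of the policy is shown to be $O(\delta^{-1}\ln(e/\delta)\sqrt{\ln N/N})$, uniformly in $M$ and in the plants, with no attractor assumption. Conversely, for small $\delta$ and $N\ge\delta^{-3/4}$, we construct scalar systems on which the loss against the true optimum is at least of order $\min\{1,\delta^{-1/2+o(1)}N^{-1/2}\}$. Thus the worst-case rate in $N$ is determined up to $\sqrt{\ln N}$, and a budget polynomial in $1/\delta$ is necessary and sufficient for a uniform guarantee. The degree of the polynomial lies between 1 and 2 and is left open. For the attack frequencies we find the exact degree: they are guaranteed to follow Whittle's relaxation from $N\approx\delta^{-2}$ on, up to a logarithm, and not before.

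## 1 Introduction

*Motivations and backgrounds.* A jammer that faces many remote estimators must decide at each step which channels to degrade. Ren, Wu, Dey and Shi [1] modeled this choice as a Markov decision process. Its state space grows exponentially with $M$, so they proposed to attack the $N$ systems of largest Whittle index. Their Theorem 3 states that this policy is asymptotically optimal as $M,N\to\infty$ with $N<M$.

The proof in [1] establishes indexability and then invokes Whittle's conjecture [2]. As noted there, the conjecture is false in general, and the attractor condition of Weber and Weiss [3] that repairs it is not verified. It therefore remains to decide whether the theorem holds, what rate is possible, and how large a budget is needed.

*Related works and contributions.* For finitely many classes of arms, asymptotic optimality of index policies is known under a global attractor assumption [3, 4]. For identical arms, Gast, Gaujal and Yan [5] obtain an exponential rate when the attractor is uniform and non-singular. They also give an example with a gap of order $M^{-1/2}$, measured against the relaxation and not against the optimum. Kriouile, Assaad and Maatouk [6] prove global convergence for two classes of users in age *minimization*, under a condition on the budget.

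Other policies avoid the attractor assumption [7]. For fully heterogeneous arms, Zhang, Hong and Wang [8] reach a per-arm gap $O(M^{-1/2})$, given finite state spaces, bounded rewards and a budget proportional to $M$; see also [9]. These results do not cover the index policy.

On the negative side, the index policy can be arbitrarily poor in a two-machine repair problem [10]. It can also be suboptimal for slowly mixing arms under finite-horizon or discounted criteria [11]. Our lower bound concerns the average reward at large budgets, in a model where we also prove that the policy converges.

The contributions are the following, where $\delta$ bounds the arrival rates under attack from below.

1. We bound the loss of the index policy for arbitrary heterogeneous plants in the model of [1], with unbounded rewards and any $M>N$ (Theorem 1). This proves Theorem 3 of [1], as convergence of the reward ratio, whenever $\delta\ge N^{-a}$ for a fixed $a<1/2$.
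2. We limit any improvement (Theorem 2). For small fixed $\delta$, no uniform rate faster than $N^{-1/2}$ is possible. For $\delta=N^{-a}$ with $a>1$, the policy can earn a vanishing fraction of the optimum.
3. For small $\delta$ and $N\ge\delta^{-2}$, we show that the worst-case misallocation of the budget is of order $\sqrt N/\delta$, up to $\sqrt{\ln N}$ (Theorem 3).

The Lagrangian bound we use is Whittle's [2]. Coupling with independent single-arm processes is used in [7], and extreme values over a window of the past are tracked in [6].

Section 2 describes the model, Section 3 states the results, and Section 4 gives the examples behind the lower bounds. Section 5 concludes. The proofs are in the appendices.

*Notation.* $|A|$ is the spectral radius of a matrix $A$, $x^+=\max\{x,0\}$, and $0^0=1$. The letter $C$ denotes absolute constants.

## 2 Problem Formulation

### 2.1 Remote Estimation with Packet-dropping Channels

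We use the model of [1]. There are $M$ independent systems
$$x^i_{t+1}=A_ix^i_t+w^i_t,\qquad y^i_t=C_ix^i_t+v^i_t,$$
with white Gaussian noises of covariances $Q_i\succeq0$ and $R_i\succ0$. Each pair $(C_i,A_i)$ is detectable, each $(A_i,Q_i^{1/2})$ is stabilizable, and $|A_i|>1$. Sensor $i$ transmits the estimate of a steady-state Kalman filter whose error covariance is $\hat P_i$.

The *age* $\tau^i_t$ is the number of consecutive packets of sensor $i$ lost just before step $t$. It is initially zero. At age $j$, the error at the fusion center is
$$c_i(j)=\operatorname{Tr}h_i^j(\hat P_i),\qquad h_i(X)=A_iXA_i^\top+Q_i.$$
Put $d_i(k)=c_i(k)-c_i(k-1)$. Then $d_i(k)\ge0$ because $h_i(\hat P_i)\succeq\hat P_i$. Also $c_i(j)\to\infty$, because the noise excites an unstable mode.

### 2.2 Attack Model

At each step the attacker observes the ages and attacks a set $S_t$ of at most $N$ channels, where $2\le N<M$. A packet arrives with probability $\underline\epsilon_i$ under attack and $\epsilon_i$ otherwise, with $0<\underline\epsilon_i<\epsilon_i\le1$. Write
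$$p_i=1-\epsilon_i,\qquad q_i=1-\underline\epsilon_i.$$
As in [1], we assume $q_i|A_i|^2<1$, so that $\sum_kk\,d_i(k)q_i^k<\infty$. A *$\delta$-instance* is an instance with $\underline\epsilon_i\ge\delta$ for all $i$.

The reward of a possibly randomized, history-dependent policy is
$$\mathbf R(\pi)=\liminf_{n\to\infty}\frac1n\,\mathbf E\sum_{t=1}^n\sum_{i=1}^Mc_i(\tau^i_t).$$
Let $\mathbf R^*=\sup_\pi\mathbf R(\pi)$, and let $\mathbf R_0$ be the reward without attacks.

## 3 Main Results

### 3.1 Index-based Policy

The *threshold rule* $\theta$ attacks an isolated system exactly when its age is at least $\theta$. Its attack frequency is
$$w_i(\theta)=\frac{(1-p_i)p_i^\theta}{1-q_i+(q_i-p_i)p_i^\theta},\qquad\text{and hence}\qquad w_i(\theta+1)\le q_iw_i(\theta).\tag{1}$$

The index of age $j$, written $o_i(j)$ in [1], is the subsidy for not attacking at which both actions are optimal at age $j$. Lemma 1 below gives it in closed form:
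$$I_i(j)=(q_i-p_i)\sum_{k\ge1}d_i(k)\,q_i^{(k-j-1)^+}\sum_{r=0}^{\min\{k-1,j\}}p_i^r.\tag{2}$$
It is positive, nondecreasing in $j$, and tends to infinity.

Order the pairs $(i,j)$ lexicographically by $(I_i(j),i,j)$ and give them *ranks* $0,1,2,\dots$. The index policy $\pi_{\rm d}$ attacks the $N$ systems whose pairs $(i,\tau^i_t)$ have the highest ranks.

**Theorem 1.** *Every $\delta$-instance satisfies*
$$\mathbf R^*-\mathbf R(\pi_{\rm d})\le C\,\frac{\ln(e/\delta)}{\delta}\sqrt{\frac{\ln N}{N}}\;(\mathbf R^*-\mathbf R_0).$$

The loss is compared with the damage $\mathbf R^*-\mathbf R_0$ caused by optimal attacks. The bound is therefore informative even when $M\gg N$ and $\mathbf R_0$ dominates the reward.

### 3.2 Lower Bound

**Theorem 2.** *For every $\zeta\in(0,1/4)$ there is $\delta_0>0$ with the following property. For all $\delta\le\delta_0$ and $N\ge\delta^{-3/4}$, some $\delta$-instance with budget $N$ and four types of scalar systems satisfies*
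$$\frac{\mathbf R^*}{\mathbf R(\pi_{\rm d})}\ge1+\min\left\{\frac{\delta^{-1/2+\zeta}}{\sqrt N},\ \ln\frac1\delta\right\}.$$

For small fixed $\delta$, Theorem 1 is thus tight up to $\sqrt{\ln N}$. This is a worst-case statement: the systems in Theorem 2 depend on $N$. Since a $\delta$-instance is also a $\delta'$-instance for $\delta'<\delta$, the two theorems give the following.

**Corollary 1.** *Let $\delta=N^{-a}$ and $N\to\infty$. If $0<a<1/2$, then $\mathbf R(\pi_{\rm d})/\mathbf R^*\to1$ uniformly over $\delta$-instances. If $a>1$, then $\mathbf R(\pi_{\rm d})/\mathbf R^*\to0$ along some sequence of $\delta$-instances.*

**Remark 1.** We do not settle the range $1/2\le a\le1$.

### 3.3 Sharp Threshold for the Attack Frequencies

For a *level* $\ell\in\{0,1,\dots\}$, let $\theta_i(\ell)$ be the least age at which system $i$ has rank at least $\ell$. Put
$$W(\ell)=\sum_iw_i(\theta_i(\ell)).$$
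The function $W$ decreases from $M$ to $0$ in steps of size at most one.

Let $\ell^*$ be the largest level with $W(\ell^*)\ge N$, and let $w_i^*=w_i(\theta_i(\ell^*))$. Apart from one system that randomizes, these are the optimal frequencies in Whittle's relaxation, where the budget is imposed only on average. Let $\alpha_i$ be the long-run frequency with which $\pi_{\rm d}$ attacks system $i$.

**Theorem 3.** *Every $\delta$-instance satisfies $\sum_i|\alpha_i-w_i^*|\le C\sqrt{N\ln N}/\delta$. For all sufficiently small $\delta$ and all $N\ge\delta^{-2}$, some $\delta$-instance with three types of scalar systems satisfies $\sum_i|\alpha_i-w_i^*|\ge\sqrt N/(C\delta)$.*

In particular, at $\delta=N^{-1/2}$ a constant fraction of the budget can be allocated differently from the relaxation. Extending the positive half of Corollary 1 would therefore need an argument that does not rest on convergence of the frequencies.

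## 4 Examples

Both examples use scalar systems with $C_i=1$ and $A_i^2=\lambda$, so that $d(k)=d(1)\lambda^{k-1}$. Taking differences in (2) gives
$$I(0)=\frac{(q-p)d(1)}{1-q\lambda},\qquad \frac{I(j)}{I(0)}=\frac1{1-p}\sum_{r=0}^j\lambda^r\bigl(1-q+(q-p)p^r\bigr).\tag{3}$$
The noise variances can be chosen to give $d(1)$ any positive value and to make $c(0)$ arbitrarily small. We arrange that $\sum_ic_i(0)\le1$.

**Example 1** (for Theorem 2). Fix a large even integer $L$ and set
$$m=\sum_{r=1}^{L/2-9}r^2-17,\qquad m'=\lceil L^3/24\rceil+L^2,$$
$$\omega=\lfloor\delta^{-1/(m+m'+2)}\rfloor,\qquad T=\omega^m,\qquad J=\omega^{m'+1}.$$
Both $m$ and $m'$ equal $L^3/24+O(L^2)$. Define positive reals $\nu,u,K$ by
$$u=\sqrt{\nu\ln\omega},\qquad K=uT\omega^{-7},\qquad \nu+K=N.$$
Since $N\ge\delta^{-3/4}\ge T^{3/2}$, we have $\nu\ge T$ for large $\omega$. The systems are as follows.

| Type | Number | $p$ | $1-q$ | Normalization |
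|---|---|---|---|---|
| F | $\lceil2N\nu\rceil$ | $1/(2N)$ | $1-1/N$ | $I(1)=2$ |
| A | $N$ | $e^{-\omega}/N$ | $(L+1)/T$ | $I(0)=1$ |
| B | $b=\lceil16u\rceil$ | $e^{-\omega}/N$ | $1/T$ | $I(0)=1+1/T$ |
| V | $\lceil uT/(L+1)\rceil$ | $(L+1)/T$ | $1/(\omega TJ)$ | $I(0)=1-1/(2T)$ |

Take $\lambda=N/2$ for type F and $\lambda=1+(1-q)/2$ for the other types. Every type has $\lambda>1$, $q\lambda<1$ and $1-q\ge\delta$.

The idea is as follows. The F-systems make the remaining budget fluctuate. If a freed slot reaches an A-system, that system outranks the V-systems from the next step on, so the next fluctuation evicts a V-system. Normally the B-systems absorb the freed slots and prevent this. A rare run of fluctuations ages them out of that role, and then all V-systems are evicted. The policy keeps investing in V-systems but almost never holds them long enough to profit.

**Example 2** (for Theorem 3). Let $K=\lfloor\sqrt N/(8\delta)\rfloor$ and $\nu=N-2K$. Take type F and the rule for $\lambda$ from Example 1, and add:

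- $N$ systems of type A, with $p=\delta/N$, $1-q=4\delta$ and $I(0)=1$;
- $K$ systems of type V, with $p=1-q=\delta$ and $I(0)=1-\delta$.

## 5 Conclusion

The index policy of [1] is near-optimal for all plants and any number of systems once the budget exceeds $\delta^{-2}$ by a polylogarithmic factor. It can fail completely at a budget of $\delta^{-1+\zeta}$, for any small fixed $\zeta>0$. Its worst-case rate in $N$ and the threshold for its attack frequencies were determined up to logarithms. The exact threshold for the reward remains open.

## Appendix A. Proof of Theorem 1

Let $U^i_t$ be independent and uniform on $[0,1]$. The age of system $i$ increases at step $t$ if $U^i_t\le p_i$, or if $i\in S_t$ and $U^i_t\le q_i$. Otherwise it is reset to zero.

Call the event $U^i_t>q_i$ a *renewal*. It resets the age under every policy. All systems renew simultaneously with positive probability. Hence the chains below have a jointly stationary version on $t\in\mathbb Z$, which we use. Each age is at most the time since the last renewal, so long-run averages equal stationary expectations.

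We first consider one system and drop its label. Let $r(\theta)$ be its average error under threshold $\theta$, let $r_0$ be its average error without attacks, and put $I(-1)=0$.

**Lemma 1.** *Let $z\in[I(\theta-1),I(\theta)]$. There are a constant $g$ and a nondecreasing function $H$ with $H(0)=0$ such that, with $\phi(j)=(q-p)H(j+1)$, every age $j$ and action $\eta\in\{0,1\}$ satisfy*
$$c(j)-z\eta+\bigl(p+(q-p)\eta\bigr)H(j+1)-H(j)=g-|\phi(j)-z|\,\mathbf 1\{\eta\ne\mathbf 1_{j\ge\theta}\}.\tag{4}$$
*For $j<\theta$ we have $|\phi(j)-z|\le z$. For $j\ge\theta$ we have*
$$|\phi(j)-z|\le I(j)\kappa(j),\qquad\kappa(j):=1+(q-p)\sum_{n=1}^{j-\theta}q^{n-1}\le\frac1\delta.$$

**Proof.** For $s\in[p,q]$ define

- $f(n)=\sum_{k\ge n}d(k)q^{k-n}$ for $n>\theta$;
- $f(\theta)=d(\theta)+sf(\theta+1)$ if $\theta\ge1$;
- $f(n)=d(n)+pf(n+1)$ for $1\le n<\theta$.

Put $H(j)=\sum_{n=1}^jf(n)$ and $z(s)=(q-p)H(\theta)+(q-s)f(\theta+1)$. For $s=p$ and $n\le\theta+1$,
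$$f(n)=\sum_{k\ge n}d(k)\,p^{\min\{k,\theta+1\}-n}q^{(k-\theta-1)^+}.$$
Summing over $n$ gives $z(p)=\phi(\theta)=I(\theta)$. In the same way $z(q)=I(\theta-1)$. Choose $s$ with $z(s)=z$.

Then $(q-p)H(\theta)\le z\le\phi(\theta)$. So $0\le\phi(j)\le z$ for $j<\theta$, and $\phi(j)\ge z$ for $j\ge\theta$. The recursions for $f$ say that
$$c(j)+pH(j+1)+(\phi(j)-z)\mathbf 1_{j\ge\theta}-H(j)$$
has zero increments in $j$. Calling its value $g$ proves (4).

For $j\ge\theta$, put $v_k=\min\{k-1,j\}-\theta$. Then
$$\phi(j)-z\le(q-p)\sum_{n=\theta+1}^{j+1}f(n)=(q-p)\sum_{k>\theta}d(k)q^{(k-j-1)^+}\sum_{r=0}^{v_k}q^r.$$
Factoring $q^r-p^r$ gives
$$\sum_{r=0}^vq^r\le\Bigl(1+(q-p)\sum_{n=1}^vq^{n-1}\Bigr)\sum_{r=0}^vp^r.$$
Comparison with (2) finishes the proof. ∎

Under any policy, $\mathbf EH(\tau_t)\le\sum_kk\,d(k)q^k<\infty$. So (4) can be averaged over time, and the $H$ terms cancel. It follows that $g\ge r_0$. It also follows that both actions are optimal at age $\theta$ when $z=I(\theta)$, which identifies (2) with the index of [1].

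Now let $j\ge\theta$, and apply the lemma with threshold $j$ and $z=I(j)$ to the threshold rule $\theta$. Writing $\sigma$ for the stationary age of that rule, we get $r(\theta)-zw(\theta)\ge r_0-z\Pr(\theta\le\sigma<j)$. That is,
$$I(j)\Pr(\sigma\ge j)\le r(\theta)-r_0\qquad(j\ge\theta).\tag{5}$$

We return to the $M$ systems under $\pi_{\rm d}$. Put
$$\Delta=64\sqrt{N\ln N}/\delta.$$
If $\Delta>N$, the theorem follows from $\mathbf R(\pi_{\rm d})\ge\mathbf R_0$. So assume $\Delta\le N$. Then $N\ge4096$ and $1/\delta\le\sqrt N$.

For a level $\ell$, the *reference* $\sigma^i_t$ is the age of system $i$ under the threshold rule $\theta_i(\ell)$, driven by the same $U^i_t$. The references of different systems are independent. Let $\bar S_t=\{i:\sigma^i_t\ge\theta_i(\ell)\}$, so that $\mathbf E|\bar S_t|=W(\ell)$.

System $i$ is *exceptional* at time $t$ if $\pi_{\rm d}$ attacks it at some time $s\le t$ with $\tau^i_s<\theta_i(\ell)$, and it has no renewal at $s,\dots,t-1$. Let $Z^\ell_t$ count the exceptional systems. Note that $Z^0_t=0$.

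**Lemma 2.** *If $i$ is not exceptional at time $t$, then $\tau^i_t\le\sigma^i_t$, with equality when $i\notin\bar S_t$. If also $i\in S_t$, then $\tau^i_t\ge\theta_i(\ell)$ and $i\in\bar S_t$.*

**Proof.** Both ages are zero after the last renewal. They remain equal and unattacked until they reach $\theta_i(\ell)$. From then on the reference increases at every step. ∎

The next lemma replaces the attractor assumption.

**Lemma 3.** *If $W(\ell)\ge N+\Delta$, then $\mathbf EZ^\ell_t\le W(\ell)^{-9}$.*

**Proof.** *Step 1: two nearby levels.* Let $\ell'<\ell$ be any levels with $W':=W(\ell')\ge N+\Delta$. Let $\mathcal C$ be the set of systems whose thresholds differ at these levels, and suppose that
$$\sum_{i\in\mathcal C}w_i(\theta_i(\ell'))\le2.\tag{6}$$
We claim that
$$\Pr\bigl(Z^{\ell'}_t=0\text{ and a pair of rank}<\ell\text{ is attacked at time }t+1\bigr)\le W'^{-20}.\tag{7}$$

Use the references of level $\ell'$ and suppose $Z^{\ell'}_t=0$, so that $S_t\subseteq\bar S_t$. Let
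$$\mathcal B=\{i\in\bar S_t\setminus S_t:U^i_t\le q_i\}.$$
Every $i\in\bar S_{t+1}\setminus\mathcal B$ has $\tau^i_{t+1}\ge\theta_i(\ell')$. This is trivial when $\theta_i(\ell')=0$. Otherwise $i\in\bar S_{t+1}$ forces $U^i_t\le q_i$. Then either $i\in S_t$ and its age increases, or $i\notin\bar S_t$ and it moves with its reference. Hence at least $|\bar S_{t+1}\setminus\mathcal C|-|\mathcal B|$ systems have rank at least $\ell$ at time $t+1$.

Put $y=\delta(W'-N)/4\ge2$, and consider the inequalities
$$|\bar S_t|\le W'+y,\qquad|\bar S_{t+1}\setminus\mathcal C|\ge W'-2-y,\qquad|\mathcal B|\le W'-N-2y.$$
When $Z_t^{\ell'}=0$ and the first inequality holds, the conditional mean of $|\mathcal B|$ is at most
$$(1-\delta)(W'-N+y)\le W'-N-3y.$$
By Chernoff bounds, the probability that $Z_t^{\ell'}=0$ and one of the three fails is at most $3\exp(-y^2/(3W'))$. Since $(W'-N)/W'\ge\Delta/(2N)$,
$$\frac{y^2}{3W'}\ge21\,\frac{W'}N\ln N\ge21\ln W'.$$
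When all three hold, at least $N+y-2\ge N$ systems have rank at least $\ell$. This proves (7).

*Step 2: a chain of levels.* Put $\ell_0=\ell$. While $\ell_k>0$, let $\ell_{k+1}$ be the largest level with $W(\ell_{k+1})\ge W(\ell_k)+\delta$, or $0$ if there is none.

We have $W(\ell_{k+1}+1)-W(\ell_k)<\delta$. By (1), a system whose threshold rises loses at least a fraction $\delta$ of its frequency. So the systems that change between levels $\ell_{k+1}+1$ and $\ell_k$ have total frequency below one at level $\ell_{k+1}+1$. Lowering the level to $\ell_{k+1}$ affects a single system. Therefore (6) holds for the levels $\ell_{k+1}<\ell_k$.

For $\ell_k>0$, write $W_k=W(\ell_k)\ge W_0+k\delta$ and $n_k=\lceil W_k^2\rceil$. Then $n_0+\dots+n_k\le2W_k^4$. Say that time $t$ is *$k$-bad* if at least one of the following occurs:

- the event in (7), for the levels $\ell_{k+1}<\ell_k$;
- some system attacked at a time $s\le t-n_k$ has no renewal at $s,\dots,t-1$.

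The expected number of systems of the second kind is at most $N(1-\delta)^{n_k}/\delta\le W_k^{-20}$.

If $Z^{\ell_k}_t>0$, then $[t-n_k,t]$ contains either a $k$-bad time or a time $s$ with $Z_s^{\ell_{k+1}}>0$. We iterate this and use $Z^0\equiv0$ to get
$$\Pr(Z^\ell_t>0)\le\sum_k(2W_k^4+1)\,2W_k^{-20}\le6\sum_{k\ge0}(W_0+k\delta)^{-16}\le W_0^{-14}.$$
At most $Nn_0$ systems are attacked during the last $n_0$ steps. Hence $\mathbf EZ^\ell_t\le Nn_0W_0^{-14}+W_0^{-20}\le W_0^{-9}$. ∎

From now on, $\ell$ is the largest level with $W(\ell)\ge N+\Delta$, or $0$ if there is none. Write $\theta_i=\theta_i(\ell)$ and $Z_t=Z^\ell_t$. Then
$$N<W(\ell)\le N+\Delta+1,\qquad\mathbf EZ_t\le N^{-9},\qquad|\bar S_t\setminus S_t|\le|\bar S_t|-N+Z_t.\tag{8}$$
Let $P_t=\{i\notin S_t:\tau^i_t\ge\theta_i\}$.

**Lemma 4.** $\mathbf E\sum_{i\in P_t}\kappa_i(\tau^i_t)\le C\Delta\ln(e/\delta)$.

**Proof.** Lemma 2 and (8) give $\mathbf E|P_t|\le2\Delta$. Say that $i$ has an *$n$-loss* at time $s$ if
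$$i\notin S_s,\qquad\tau^i_s\ge\theta_i+n,\qquad p_i<U^i_s\le q_i,\qquad U^i_{s+1},\dots,U^i_{s+n-1}\le q_i.$$
Let $\rho_n$ be the expected number of $n$-losses at a given time. By the definition of $\kappa_i$, the quantity to be bounded equals $\mathbf E|P_t|+\sum_{n\ge1}\rho_n$.

An $n$-loss resets the age, so each system has at most one in the window $\{1,\dots,n\}$. Let $s^*$ be a time in this window at which the lowest attacked rank is largest. Suppose that $i$ has an $n$-loss at a time $s$ in the window.

We have $\tau^i_{s^*}\le\tau^i_s$. Indeed, if $s^*\le s$ there is no reset in between, and if $s^*>s$ then $\tau^i_{s^*}<n$. Since $i\notin S_s$, the choice of $s^*$ gives $i\notin S_{s^*}$.

If $i$ is not exceptional at $s$, then $\sigma^i_s\ge\theta_i+n$. It also has no renewal from $s$ to the end of the window. Hence $i\in\bar S_{s^*}$. By (8),
$$n\rho_n\le\mathbf E\max_{1\le s\le n}|\bar S_s|-N+2nN^{-9}.$$

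For $n\le N$, Chernoff and union bounds give $\mathbf E\max_s|\bar S_s|\le W(\ell)+\Delta/2$, so $\rho_n\le2\Delta/n$. Use this for $n\le\lceil\delta^{-2}\rceil$. For larger $n$ use $\rho_n\le2\Delta(1-\delta)^{n-1}$, whose sum over that range is at most $2\Delta$. ∎

We now prove Theorem 1. Let $z$ be the index of the pair of rank $\ell$. Apply Lemma 1 to each system with $\theta_i$ and $z$, and define $\gamma\ge z>0$ by
$$N\gamma=\sum_i(g_i-r_{0,i})+zN.$$
Averaging (4) gives $\mathbf R^*-\mathbf R_0\le N\gamma$. Since $\pi_{\rm d}$ always attacks exactly $N$ systems, it also gives
$$N\gamma-\bigl(\mathbf R(\pi_{\rm d})-\mathbf R_0\bigr)\le z\,\mathbf EZ_t+\mathbf E\sum_{i\in P_t}I_i(\tau^i_t)\kappa_i(\tau^i_t).\tag{9}$$

Let $D(y)$ count the systems whose current index exceeds $y\gamma$. Exactly $(D(y)-N)^+$ of them are unattacked. Split each index at $100\gamma$, and use Lemma 4 and $\kappa_i\le1/\delta$. The right side of (9) is then at most
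$$C\gamma\Delta\ln(e/\delta)+\frac\gamma\delta\int_{100}^\infty\mathbf E(D(y)-N)^+\,dy.$$

Fix $y\ge100$. Let $\ell'\le\ell$ be the largest level with $W(\ell')\ge N\sqrt y$, or $0$ if there is none. Then $N\le W(\ell')\le2N\sqrt y$. By (4),
$$\sum_i\bigl(r_i(\theta_i(\ell'))-r_{0,i}\bigr)\le N(\gamma-z)+zW(\ell')\le\gamma W(\ell').$$
Let $\bar D$ count the references of level $\ell'$ whose index exceeds $y\gamma$. It is a sum of independent indicators, and (5) gives $\mathbf E\bar D\le2N/\sqrt y$.

Lemma 2 gives $D(y)\le\bar D+Z^{\ell'}_t$. Also $(\bar D-N)^+\le\binom{\bar D}N$, whose mean is at most $(\mathbf E\bar D)^N/N!$. With Lemma 3,
$$\mathbf E(D(y)-N)^+\le(2e/\sqrt y)^N+(N\sqrt y)^{-9}.$$
The integral is therefore at most one, and
$$\mathbf R(\pi_{\rm d})-\mathbf R_0\ge\bigl(1-C\Delta\ln(e/\delta)/N\bigr)N\gamma.$$
Together with $0\le\mathbf R(\pi_{\rm d})-\mathbf R_0\le\mathbf R^*-\mathbf R_0\le N\gamma$, this proves the theorem. ∎

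## Appendix B. Proof of Theorem 2

Consider Example 1 with $L$ fixed and $\omega\to\infty$. All estimates are uniform in $N$, and implied constants depend only on $L$. *Negligible* means smaller than every fixed power of $1/\omega$.

**The ranking.** By (3), up to errors $O(1/(\omega T))$,
$$I_{\rm A}(1)=1+\tfrac{L+1}T,\qquad I_{\rm B}(j)=1+\tfrac{j+1}T\ \ (j\le L),\qquad I_{\rm V}(j)=1+\tfrac{L+1/2}T\ \ (1\le j\le J).$$
For type F, $2=I(1)\ge(q-p)d(2)$ gives $d(1)\le8$, so $I_{\rm F}(0)\le8/N$. The pairs (type, age) are therefore ranked as
$$({\rm F},0),({\rm V},0)\ \prec\ ({\rm A},0)\ \prec\ ({\rm B},0),\dots,({\rm B},L-1)\ \prec\ ({\rm V},1),\dots,({\rm V},J)\ \prec\ \text{all others}.$$
There are $N$ systems of type A, so $({\rm F},0)$ and $({\rm V},0)$ are never attacked.

Call a system *high* if it is in one of the last two groups. Call a B-system *young* if its age is below $L$. Let $h_t$ be the number of attacked systems that are not high. Let $a_t\le h_t$ be the number of attacks on $({\rm A},0)$.

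**Typical steps.** Let $X_{t+1}$ and $Y_{t+1}$ count the F-systems and the V-systems, respectively, with $U^i_t\le p_i$. These are independent i.i.d. binomial sequences, with means $\nu+O(1)$ and $u+O(1)$. Put $\xi=u\omega^{-6}$. The step from $t$ to $t+1$ is *typical* if:

1. $|X_{t+1}-\nu|\le K/4$ and $|Y_{t+1}-u|\le\xi$;
2. at most $\xi$ attacked F-systems have $U^i_t\le q_i$, and no A- or B-system has $U^i_t\le p_i$;
3. among the $\lceil2K\rceil$ highest-ranked attacked systems not of type F (all of them, if there are fewer), at most $\xi$ have $U^i_t\notin(p_i,q_i]$.

The first count in item 2 has mean at most one, and the second has mean at most $2e^{-\omega}$. The count in item 3 has mean $O(\xi/\omega)$. Also $u\ge\omega^{m/2}$. By Chernoff bounds, a step is atypical with negligible probability from every state. After a typical step into time $t$, the number of F-systems of positive age lies in $[X_t,X_t+\xi]$.

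We need two binomial estimates. For $s\ne t$ and $x>0$, Bernstein's inequality gives
$$\Pr(X_s-X_t\ge xu)\le\exp\Bigl(-\frac{x^2u^2}{4(\nu+1)+xu}\Bigr).\tag{10}$$
The right side is $\omega^{-x^2/4+o(1)}$ for fixed $x$, and is at most $\omega^{-2x}$ for all $x\ge8.5$. Since $u=o(\nu^{2/3})$, the de Moivre–Laplace estimate gives, for fixed real $x$ and fixed $x'>0$,
$$\Pr\bigl(xu\le X_t-\nu\le(x+x')u\bigr)\ge\omega^{-x^2/2-o(1)}.\tag{11}$$

**Lemma 5.** $\mathbf Ea_t=O(u\omega^{-8})$.

**Proof.** Suppose that the steps into $t$ and $t+1$ are typical. The set in item 3 has at least $N-X_t-\xi$ members, and at most $\min\{h_t,b\}$ of them are young B-systems. All but $\xi$ of the others are high at $t+1$ and are not counted in $Y_{t+1}$. The $X_{t+1}+Y_{t+1}$ counted systems are also high. Hence
$$h_{t+1}\le\bigl(\min\{h_t,b\}+X_t-X_{t+1}-u+3\xi\bigr)^+.\tag{12}$$

We always have $h_t\le(N-X_t)^+$. Suppose that the last $T+1$ steps are typical, and iterate (12). The term containing $h_{t-T}$ is at most $N-X_t-Tu/2<0$. Therefore
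$$h_t\le\max_{0\le k\le T}(X_{t-k}-X_t-ku/2).$$
By (10), this maximum exceeds $xu$ with probability at most $\omega^{-2x}$, for every $x\ge8$. On the negligible remaining event, use $\mathbf E(N-X_t)^4=O(K^4)$ and $K\le Tu$. We obtain
$$\mathbf Eh_t^2=O(u^2),\qquad\Pr(h_t>8u)=O(\omega^{-16}).\tag{13}$$

Next suppose that a given B-system has age exactly $L$ at time $L+1$, and that the preceding $L+1$ steps are typical. It was then attacked while young at times $1,\dots,L$, so $h_1,\dots,h_L>0$. By (12),
$$X_j-X_k\ge(k-j-17)u\qquad(1\le j<k\le L).$$
Apply (10) to the disjoint pairs $(j,L+1-j)$ with $j\le L/2-9$. The exponents sum to $\sum_{r=1}^{L/2-9}r^2=m+17$. Thus $\Pr(\tau_{\rm B}=L)\le\omega^{-m-17+o(1)}$, and
$$\Pr(\tau_{\rm B}\ge L)\le T\Pr(\tau_{\rm B}=L)\le\omega^{-17+o(1)}.$$
By Markov's inequality, fewer than $8u$ of the B-systems are young with probability $O(\omega^{-16})$.

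Finally, $a_t>0$ requires $h_t$ to exceed the number of young B-systems. So $\Pr(a_t>0)=O(\omega^{-16})$. The Cauchy–Schwarz inequality and (13) complete the proof. ∎

Call a time a *flush* if no V-system of age at most $J$ is attacked at that time. Put $J_0=J/\omega=\omega^{m'}$.

**Lemma 6.** *From any state at time $0$, a flush occurs before time $J_0$ with probability $1-o(1)$.*

**Proof.** Put $x_k=(L/2-k)(1+2/L)$. Call the block of times $s,\dots,s+L$ a *trigger* if
$$X_s-\nu\ge(L/2+20)u,\qquad x_ku\le X_{s+k}-\nu\le(x_k+1/L)u\quad(1\le k\le L).$$
We have
$$\tfrac12(L/2+20)^2+\tfrac12\sum_{k=1}^Lx_k^2=\frac{L^3}{24}+\frac{7L^2}{24}+O(L).$$
So for large $L$, (11) shows that a block is a trigger with probability at least $\omega/J_0$. Divide $[2,J_0/2]$ into disjoint blocks. With probability $1-o(1)$, one of them is a trigger. Let the first one start at $s$, and let $\mathcal T$ consist of the $T/\omega$ times that follow it.

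Each of the following also has probability $1-o(1)$.

- All steps before $J_0$ are typical.
- At most $u$ of the B-systems have a renewal between $s$ and the end of $\mathcal T$. The mean number is $O(u/\omega)$.
- At least $T\omega^{-6}$ times $t\in\mathcal T$ satisfy $X_t-X_{t+1}\ge4u$. By (11), each does so with probability at least $\omega^{-4-o(1)}$, and alternate times are independent.

Assume all these events, and suppose that there is no flush before $J_0$. Then every system in the top group of the ranking is always attacked. In particular, at most $N-X_t\le2K$ attacked systems are not of type F.

Let $\beta_t$ count the attacked B-systems, and let $G_t$ count the F-, A- and V-systems of positive age. Typicality gives
$$G_{t+1}\le(X_{t+1}+\xi)+(u+\xi)+(N-X_t-\beta_t).$$
Equivalently,
$$N-b-G_{t+1}\ge X_t-X_{t+1}-u-2\xi-(b-\beta_t).\tag{14}$$
Whenever the left side is nonnegative, all B-systems are attacked at time $t+1$, and $a_{t+1}$ equals the left side.

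In the trigger, $X$ falls first by at least $20u$, and then by at least $(1+1/L)u$ per step. By (14) and induction, all B-systems are attacked at times $s+1,\dots,s+L$. Those without a renewal then belong to the top group. Hence $\beta_t\ge b-u$ throughout $\mathcal T$.

By (14) again, $a_{t+1}\ge u$ for at least $T\omega^{-6}$ times $t\in\mathcal T$. An attacked A-system stays attacked until it renews, and at most $\xi$ of them renew per step. The number of attacked A-systems thus reaches at least
$$uT\omega^{-6}-\xi T/\omega=(\omega-1)K>2K,$$
a contradiction. ∎

**The reward of the index policy.** In stationarity, $\Pr(\tau\ge k+1)\le q\Pr(\tau\ge k)$. For a scalar system and $j\ge1$, this yields
$$\mathbf Ec(\tau)\le c(j-1)+\lambda^{j-1}\frac{I(0)}{q-p}\cdot\frac{\Pr(\tau=j)}{1-q}.\tag{15}$$
We bound the contribution of each type.

- *Type F.* Here $\Pr(\tau=1)\le p$ and $I(0)/(q-p)\le16$. The total contribution $\mathbf R_{\rm F}$ is therefore $O(\nu)$.
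- *Type A.* The expected number of A-systems of age one is at most $\mathbf Ea_t+e^{-\omega}$. By Lemma 5 and (15), they contribute $O(Tu\omega^{-8})=O(K/\omega)$.
- *Type B.* Each contributes $O(1)$ even under permanent attack. The total is $O(u)$.
- *Type V.* Take a system of age at most $J-J_0$. If a flush occurs within $J_0$ steps, the system is unattacked at the first one and is reset with probability $1-p$. By Lemma 6, it is reset within $J_0$ steps with probability at least $1/2$, from any state. Hence $\Pr(\tau=J)\le2^{-\omega}$. Since $d(1)=O(1/(\omega TJ))$, (15) with $j=J$ bounds the total by $O(u/\omega)$.

Altogether, $\mathbf R(\pi_{\rm d})=\mathbf R_{\rm F}+O(K/\omega)$.

**A better policy.** Run $\pi_{\rm d}$ on the true F-systems and on simulated copies of the other systems. Attack the F-systems that it selects. In addition, attack a fixed set of $\lfloor K/2\rfloor$ true A-systems whenever the budget permits.

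The F-systems still yield $\mathbf R_{\rm F}$. The budget permits the additional attacks after every typical step of the simulation. Each chosen A-system therefore has $\Pr(\tau\ge k)\ge q^k/2$ for $k\le T$, and yields at least
$$\tfrac12\sum_{k=1}^Td(k)q^k\ge\tfrac12\bigl(1-(q\lambda)^T\bigr)\ge\tfrac13.$$
Hence $\mathbf R^*\ge\mathbf R_{\rm F}+K/7$. For some constant $C_L$ depending only on $L$,
$$\frac{\mathbf R^*}{\mathbf R(\pi_{\rm d})}-1\ge\frac1{C_L}\min\Bigl\{\frac K\nu,\ \omega\Bigr\}\ge\frac1{C_L}\min\Bigl\{\frac{\omega^{m-7}}{\sqrt N},\ \omega\Bigr\}.$$
Choose $L$ so large that $(m-7)/(m+m'+2)>1/2-\zeta$, and then choose $\delta_0$ small enough. ∎

## Appendix C. Proof of Theorem 3

**Upper bound.** The sum is always at most $2N+1$, so we may assume $\Delta\le N$. Take the level $\ell\le\ell^*$ of (8). Lemma 2 gives
$$\sum_i|\alpha_i-w_i(\theta_i(\ell))|\le\mathbf E|S_t\,\triangle\,\bar S_t|\le W(\ell)-N+2\,\mathbf EZ_t\le\Delta+2.$$
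Also $\sum_i|w_i(\theta_i(\ell))-w_i^*|=W(\ell)-W(\ell^*)\le\Delta+1$. Adding the two estimates proves the bound.

**Lower bound.** In Example 2, (3) gives $I_{\rm V}(1)=1+\delta+O(\delta^2)$ and $I_{\rm A}(1)=1+4\delta+O(\delta^2)$. The ranking is
$$({\rm F},0),({\rm V},0)\ \prec\ ({\rm A},0)\ \prec\ ({\rm V},1)\ \prec\ \text{all others}.$$
Again $({\rm V},0)$ is never attacked.

By (1), $w(1)=p/(1-q+p)$, which equals $1/2$ for type V. At the level of the lowest pair $({\rm A},0)$ we have $W\ge N$. At the level of the lowest pair $({\rm V},1)$ we have $W=\nu+K/2+O(1)<N$. Thus $w_i^*=1/2$ for every V-system.

Fix a V-system $i$, and define $X_t$ as in Appendix B. The state at time $t-1$, together with $U^i_{t-1}$ and $U^i_t$, determines whether $\tau^i_{t+1}=1$. Condition on such data with $\tau^i_{t+1}=1$. Then $i\notin S_t$. Consider the following events.

- $X_t\le\nu$, and at most $\sqrt N$ of the F-systems attacked at $t-1$ lose their packets. In this case at least $2K-\sqrt N$ systems of types A and V are attacked at $t$.
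- Among the $\lceil2K-\sqrt N\rceil$ highest-ranked of those systems, at most $2\sqrt N$ renew at $t$. The mean number is at most $8K\delta\le\sqrt N$.
- $X_{t+1}\ge\nu+3\sqrt N$.

We have $3N/4\le\nu\le N$. By the central limit theorem and Markov's inequality, these events occur together with conditional probability at least an absolute constant $\varepsilon>0$. When they do, at least
$$(\nu+3\sqrt N)+(2K-3\sqrt N)=N$$
systems outrank $({\rm V},1)$ at time $t+1$, so $i$ is not attacked. Therefore
$$\alpha_i\le\Pr(\tau^i\ge1)-\varepsilon\Pr(\tau^i=1).$$

Stationarity gives $\Pr(\tau^i\ge1)=\delta+(1-2\delta)\alpha_i$. The two relations first give $\alpha_i\le1/2$, and hence $\Pr(\tau^i=1)=\delta\Pr(\tau^i=0)\ge\delta/2$. Substituting this back gives $\alpha_i\le1/2-\varepsilon/4$. Summing over the $K$ systems of type V completes the proof. ∎
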